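# Sharp rates of strong uniform consistency for kernel density estimators under ρ-mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the uniform deviation of a kernel density estimator from its mean can be, for a stationary $\rho$-mixing sample and bandwidths $h_n=n^{-\delta+o(1)}$. If $\rho(n)=O(n^{-a})$ for some $a>0$, however small, the almost sure rate is that of i.i.d. data, and we find the best constant. Under bounded joint densities this is the i.i.d. constant exactly when $a\ge\delta/2$, and Stute's law of the logarithm holds in full when $a\ge\delta$. For a subpolynomial mixing rate $e^{-\psi(n)}$, the i.i.d. rate is multiplied in the worst case by $2^{(\delta/2+o(1))\log n/\psi(n)}$. In particular, the condition $\sum_i\rho(2^i)<\infty$ proposed by Zhao and Lin does not give the i.i.d. rate. The proofs rest on a moment inequality of growing order and a renewal construction.

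**Keywords:** Kernel density estimator; law of the logarithm; maximal correlation; mixing rate

**Mathematics Subject Classification:** Primary 62G07, 60F15; Secondary 60G10, 60E15.

## 1. Introduction

Let $X_1,X_2,\dots$ be a strictly stationary real sequence with marginal density $f$. The kernel density estimator (KDE) of Rosenblatt [15] and Parzen [13] is

$$f_{n,K}(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big).\tag{1.1}$$

We study its uniform deviation and the normalized version

$$\Delta_n=\sup_{x\in\mathbb R}|f_{n,K}(x)-Ef_{n,K}(x)|,\qquad R_n=\Big(\frac{nh_n}{2\log(1/h_n)}\Big)^{1/2}\Delta_n .\tag{1.2}$$

For i.i.d. data, under regularity conditions, $R_n\to\|K\|_2\|f\|_\infty^{1/2}$ a.s. This law goes back to Stute [17]; see Giné and Guillou [6] and Einmahl and Mason [5] for extensions. For dependent data, uniform rates were obtained by Peligrad [14] under $\phi$-mixing, by Yu [18] and Neumann [12] under $\beta$-mixing, and by Liebscher [11] and Hansen [7] under $\alpha$-mixing. We are concerned with the following condition of Kolmogorov and Rozanov [10].

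**Definition.** *The maximal correlation of two $\sigma$-fields is the supremum of $|\mathrm{Corr}(\xi,\eta)|$ over square integrable variables measurable with respect to the first and the second. Let $\rho(n)$ be the supremum over $k$ of the maximal correlation of $\sigma(X_i,i\le k)$ and $\sigma(X_i,i\ge k+n)$. The sequence is $\rho$-mixing if $\rho(n)\to0$.*

The closest work is that of Zhao and Lin [19]. Their Theorems 5.1 and 5.2 state that $R_n=O(1)$ a.s. when $\rho(1)\le1/4$ and $\sum_i\rho(2^i)<\infty$, for bounded $f$, Lipschitz $K$ with compact support, regularly varying $h_n$ and, on the whole line, $EX_1^2<\infty$. We shall see that this statement is false. The bounds for $\alpha$-mixing data apply to $\rho$-mixing sequences, but they require at least summable coefficients. Shao's moment inequality [16] covers all $\rho$-mixing rates, but leaves an unspecified factor $n^{o(1)}$.

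This paper finds the correct worst-case behaviour. Let $h_n=n^{-\delta+o(1)}$ with $0<\delta<1$, and put

$$\Lambda(r)=\max_{j=0,1,2,\dots}2^j(1-jr),\qquad r>0.$$

We prove three things.

1. If $\rho(n)=O(n^{-a})$ with $a>0$, then $\limsup R_n\le\sigma\sqrt{\Lambda(a/\delta)}$ a.s., where $\sigma^2$ is the largest asymptotic variance. No moment condition, condition on joint densities or bound on $\rho(1)$ is needed. If $a\ge\delta$ and the joint densities are bounded, then $R_n\to\|K\|_2\|f\|_\infty^{1/2}$ a.s.
2. If $\rho(n)=O(e^{-\psi(n)})$ with $\psi(n)=o(\log n)$, then $R_n\le2^{(\delta/2+o(1))\log n/\psi(n)}$ a.s.
3. The constant in the first bound and the exponent in the second are attained, for every kernel, bandwidth sequence and mixing rate considered.

Thus polynomial decay is exactly what is needed for the i.i.d. rate.

Several of our tools adapt known ideas. Theorem 3.1 uses the splitting argument of Hoffmann-Jørgensen [8]. Lemmas A.2 and A.3 are quantitative forms of classical blocking arguments; compare Ibragimov [9]. Superposing independent sequences while controlling $\rho$ by the Csáki–Fischer theorem [3] is a familiar device from Bradley's counterexamples [1]. Renewal-type chains were used for lower bounds on deviations by Dedecker, Gouëzel and Merlevède [4]. To our knowledge, the constant $\Lambda$, the exponent in item 2 and the examples attaining them are new.

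Section 2 fixes notation. Section 3 proves the moment and tail inequalities, Section 4 applies them to KDEs, and Section 5 proves optimality. Auxiliary lemmas are collected in the Appendix.

## 2. Notation and assumptions

The letters $C,c$ denote positive constants that may change from line to line. A *rate* is a nondecreasing unbounded function $\psi:[1,\infty)\to(0,\infty)$ such that $\psi(t)/\log t$ is eventually nonincreasing. We write

$$a=\lim_{t\to\infty}\psi(t)/\log t\in[0,\infty).$$

For fixed $0<u<1$ we have $\psi(n^u)\ge u\psi(n)$ for large $n$. Also $\psi(n\log^2n)\sim\psi(n)$. The assumptions are as follows.

- **(M)** $\rho(n)=O(e^{-\psi(n)})$ for a rate $\psi$.
- **(B)** $\log(1/h_n)/\log n\to\delta\in(0,1)$.
- **(C1)** $f$ is bounded.
- **(C2)** The pairs $(X_1,X_k)$, $k\ge2$, have densities bounded uniformly in $k$.
- **(K)** $K$ is right-continuous, has bounded variation, vanishes outside $[-1,1]$, and $\|K\|_2>0$.

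Let $\mathcal G(v)$ be the class of Borel functions $g$ with $|g|\le1$, $Eg(X_1)=0$ and $Eg^2(X_1)\le v$. Put $S_n=S_n(g)=\sum_{i\le n}g(X_i)$. By homogeneity we may assume $|K|\le1/2$. Then

$$g_{x,h}(y):=K\Big(\frac{y-x}h\Big)-EK\Big(\frac{X_1-x}h\Big)$$

belongs to $\mathcal G(\|f\|_\infty\|K\|_2^2h)$.

If $\xi$ and $\eta$ depend on observations separated by a lag $q$, then

$$|E\xi\eta-E\xi E\eta|\le\rho(q)\|\xi\|_2\|\eta\|_2 .\tag{2.1}$$

This also holds for complex variables [2, (1.19)].

For fixed $B$, the *$B$-partition* of $\{1,\dots,n\}$ consists of $B$ blocks of length $m=\lfloor n/B\rfloor-q$, where $q=\lfloor n/\log n\rfloor$. Each block is followed by a gap of length between $q$ and $q+B$.

Finally, for $u>0$ and $w\ge0$ let

$$\Gamma_u(w)=\min_{j=0,1,2,\dots}(ju+2^{-j}w).$$

This function is concave, strictly increasing and 1-Lipschitz. It equals $w$ on $[0,2u]$ and $ju+2^{-j}w$ on $[2^ju,2^{j+1}u]$. Hence $w\Gamma_u'(w)\le2u$, and

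$$\Gamma_u(w)=u+\Gamma_u(w/2)\quad(w\ge2u),\qquad \Gamma_u^{-1}(\gamma)=\gamma\Lambda(u/\gamma).\tag{2.2}$$

The function $\Lambda$ is continuous, and $\Lambda(r)=1$ if and only if $r\ge1/2$. For $r\le1/2$,

$$r2^{1/r-2}\le\Lambda(r)\le2^{1/r}.\tag{2.3}$$

## 3. Moment and tail inequalities for ρ-mixing sums

We begin with an inequality that turns a small maximal correlation $\kappa$ into moment bounds of order almost $2\log_2(1/\kappa)$. For an integer interval $I$, write $Y(I)=\sum_{i\in I}Y_i$.

**Theorem 3.1.** *Let $0<\epsilon\le1/10$, $\beta=1/2-\epsilon$ and $B=\lceil(6/\epsilon)^8\rceil$. Let $T,\kappa>0$, and suppose that $Y_1,\dots,Y_N$ satisfy:*

*(i) $|Y_i|\le T$;*

*(ii) for each $j$, the maximal correlation of $(Y_i)_{i<j}$ and $(Y_i)_{i>j}$ is at most $\kappa$;*

*(iii) $P(|Y(I)|>T|I|^\beta)\le\kappa^2$ for every interval $I$.*

*If $p\ge8$ and $6B\kappa\,2^{(1/2+5\epsilon)p}\le1$, then $\|Y(I)\|_p\le BT|I|^\beta$ for every interval $I$.*

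*Proof.* We use induction on $k=|I|$. For $k\le B$ the claim follows from (i). Otherwise cut $I$ into nonempty consecutive intervals $I_1,\dots,I_B$ of length at most $2k/B$. Let $S=Y(I)$, and let $L_j$ and $L_j'$ be the sums over the parts of $I$ to the left and right of $I_j$.

Suppose that $S>4Tk^\beta$ and $\max_j|Y(I_j)|\le\epsilon S$. For the first $j$ with $L_j+Y(I_j)\ge S/2$, both $L_j$ and $L_j'$ are at least $\beta S>Tk^\beta$. The same argument applies to $-S$. Therefore

$$|S|^p\le(4Tk^\beta)^p+\epsilon^{-p}\sum_j|Y(I_j)|^p+\beta^{-p}\sum_j|L_j|^{p/2}\mathbf 1\{|L_j|>Tk^\beta\}|L_j'|^{p/2}.$$

By (ii), (iii) and the Cauchy–Schwarz inequality, each summand in the last sum has expectation at most $2\kappa\|L_j\|_p^{p/2}\|L_j'\|_p^{p/2}$. The two lengths involved have geometric mean at most $k/2$. The induction hypothesis thus gives

$$\frac{E|S|^p}{(BTk^\beta)^p}\le\Big(\frac4B\Big)^p+B\epsilon^{-p}\Big(\frac2B\Big)^{\beta p}+2B\kappa\Big(\frac{2^{1/2+\epsilon}}{1-2\epsilon}\Big)^p.$$

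Since $B\le B^{p/8}$, $\beta\ge1/4$ and $(1-2\epsilon)^{-1}\le2^{4\epsilon}$, each term is at most $1/3$. ∎

**Theorem 3.2.** *Assume (M), and fix $d<1$ and $\gamma>0$. The following hold for all large $n$, uniformly in $v\ge n^{-d}$ and $g\in\mathcal G(v)$.*

*(i) If $a>0$, then $P(|S_n|>C_\gamma\sqrt{nv\log n})\le n^{-\gamma}$ for a constant $C_\gamma$.*

*(ii) If $a=0$ and $\gamma'>\gamma$, then*

$$P\big(|S_n|>\sqrt{nv\log n}\;2^{\gamma'\log n/(2\psi(n))}\big)\le n^{-\gamma}.$$

*Proof.* Write $\psi=\psi(n)$. Fix $0<\epsilon\le1/10$ with $2\epsilon<1-d$, and take $\beta,B$ from Theorem 3.1. Cut $\{1,\dots,n\}$ into $N=\lfloor n^\epsilon\rfloor$ blocks of nearly equal length, with sums $Y_i^0$. With $V_n$ as in (A.2), set

$$s=V_n\sqrt v,\qquad T=3s\sqrt{n\psi}\,N^{-\beta},\qquad Y_i=Y_i^0\mathbf 1\{|Y_i^0|\le T\}.$$

We have $T\ge N^\epsilon\sqrt{vn/N}$ and $vn/N\ge1$. By (A.1), the probability that $Y_i\ne Y_i^0$ for some $i$ is therefore smaller than every negative power of $n$.

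The maximal correlations in Theorem 3.1(ii) are at most $e^{-(1-2\epsilon)\psi}$. A union of $|I|$ consecutive blocks has length $m\le2n|I|/N$, so

$$T|I|^\beta\ge(\sqrt{2\psi}+1)s\sqrt m.$$

By (A.2) and Lemma A.2, $P(|Y(I)|>T|I|^\beta)\le Ce^{-c\psi}$ for some $0<c\le1$.

Apply Theorem 3.1 with $\kappa=e^{-c\psi/3}$ and $p=c\psi/6$. Markov's inequality gives

$$P(|Y(I)|>T'|I|^\beta)\le e^{-2\psi},\qquad T'=e^{12/c}BT .$$

We can now apply Theorem 3.1 a second time, with $T'$ in place of $T$ and

$$\kappa=e^{-(1-2\epsilon)\psi},\qquad p=\frac{(1-3\epsilon)\psi}{(1/2+5\epsilon)\log2}.$$

This gives $\|\sum_iY_i\|_p\le Cs\sqrt{n\psi}$. Consequently

$$P\big(|S_n|>2CV_n\sqrt{nv\psi}\;n^{\gamma/p}\big)\le n^{-\gamma},\qquad \log_2n^{\gamma/p}=\frac{1+10\epsilon}{1-3\epsilon}\cdot\frac{\gamma\log n}{2\psi}.$$

If $a>0$, both $V_n$ and $n^{\gamma/p}$ are bounded, which proves (i). If $a=0$, take $\epsilon$ small and use (A.3). ∎

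When $a>0$, part (i) shows that for every $\gamma$ the gaps of a $B$-partition contribute $O(\sqrt{nv})$ to $S_n$, outside an event of probability $O(n^{-\gamma})$. The next theorem identifies the exponent that replaces the Gaussian exponent $w$.

**Theorem 3.3.** *Assume (M) with $a>0$. Fix $d<1$, $A\ge1$ and $w>0$. Uniformly over $v\ge n^{-d}$ and $g\in\mathcal G(Av)$ with $ES_n^2\le nv$,*

$$P\big(|S_n|>\sqrt{2wnv\log n}\big)\le n^{-\Gamma_a(w)+o(1)}.\tag{3.1}$$

*Proof.* It suffices to treat arbitrary sequences $v_n,g_n$. Take a $B$-partition, and let $Y_j$ be the absolute value of the $j$th block sum divided by $\sqrt{2mv\log n}$.

Lemma A.3 gives $ES_m^2\le(1+o(1))mv$. By Lemma A.2 there is $\eta_0>0$, independent of $B$, such that

$$P(Y_j^2\ge y)\le n^{-y+o(1)},\qquad0\le y\le\eta_0.\tag{3.2}$$

Fix $0<\eta<\min(\eta_0,w/2)$.

*Step 1.* By Theorem 3.2(i), outside an event of probability $O(n^{-w})$, the gaps contribute $O(\sqrt{nv})$ and $\max_jY_j\le C_0$. Here $C_0$ does not depend on $B$. Since $\Gamma_a(w)\le w$, we may discard this event. The event in (3.1) then implies $\sum_jY_j\ge(1-o(1))\sqrt{Bw}$.

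Choose $B$ so large that

$$\sqrt{B(w-\eta)}+C_0w/\eta<\sqrt{Bw}.$$

Then, for large $n$,

$$\sum_j\min(Y_j^2,\eta)\ge w-\eta .$$

Indeed, otherwise at most $w/\eta$ indices have $Y_j^2>\eta$, and these contribute at most $C_0w/\eta$ to $\sum_jY_j$. The remaining indices contribute at most $\sqrt{B(w-\eta)}$.

Round each $\min(Y_j^2,\eta)$ down to a multiple of $\eta/B$. We are left with finitely many events $\bigcap_j\{Y_j^2\ge y_j\}$, where $0\le y_j\le\eta$ and $\sum_jy_j\ge w-2\eta$.

*Step 2.* Fix such a vector $(y_j)$. For an interval $I$ of block indices, put

$$y(I)=\sum_{j\in I}y_j,\qquad e(I)=\liminf_n\frac{-\log P(Y_j^2\ge y_j\text{ for all }j\in I)}{\log n}.$$

Since $\rho(q)\le n^{-a+o(1)}$, inequality (2.1) gives, for adjacent intervals,

$$e(I\cup I')\ge\min\Big\{e(I)+e(I'),\ a+\frac{e(I)+e(I')}2\Big\}.\tag{3.3}$$

Starting from (3.2), induction on $|I|$ yields $e(I)\ge\min(y(I),2a)$.

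If $x>0$ and $y(I)\ge2x+\eta$, then $I$ splits into two intervals on each of which $y(\cdot)\ge x$. To see this, take the shortest initial segment with this property. Hence (3.3) and induction on $k\ge0$ show that, for $a\le y\le2a$,

$$y(I)\ge2^k(y+\eta)-\eta\quad\Longrightarrow\quad e(I)\ge ka+y=\Gamma_a(2^ky).$$

Every number at least $a$ has the form $2^ky$, and $2^k(y+\eta)\le2^ky(1+\eta/a)$. Therefore, in all cases,

$$e(I)\ge\Gamma_a\Big(\frac{y(I)}{1+\eta/a}\Big).$$

Take $I=\{1,\dots,B\}$, sum over the finitely many vectors, and let $\eta\downarrow0$. ∎

## 4. Rates of strong uniform consistency for KDEs

We first treat polynomial mixing rates. Put

$$\sigma^2=\limsup_{n\to\infty}\ nh_n\sup_x\operatorname{Var}f_{n,K}(x).$$

**Theorem 4.1.** *Assume (B), (C1), (K), and (M) with $a>0$. Then $\sigma<\infty$ and*

$$\limsup_{n\to\infty}R_n\le\sigma\sqrt{\Lambda(a/\delta)}\qquad a.s.\tag{4.1}$$

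*If (C2) also holds, then $\sigma^2=\|f\|_\infty\|K\|_2^2$.*

*Proof.* Lemma A.1 with $p=2$ gives $\sigma<\infty$. Take $\sigma_1>\sigma$ and $w>\delta\Lambda(a/\delta)$, so that $\Gamma_a(w)>\delta$ by (2.2). Apply Theorem 3.3 to $g_{x,h_n}$ with $v=\sigma_1^2h_n$, and then Lemma A.4(a). This gives $\limsup R_n\le\sigma_1\sqrt{w/\delta}$ a.s., and (4.1) follows.

Now assume (C2). Write $h=h_n$ and

$$\sigma_n^2(x)=\int K^2(u)f(x+hu)\,du.$$

Let $g=\lambda g_{x,h}+\lambda'g_{x',h}$, where $|x-x'|>2h$ and $\lambda,\lambda'$ are bounded. The covariances of $g(X_i)$ at nonzero lags are $O(h^2)$, so $ES_k^2/k=Eg^2(X_1)+O(kh^2)$. Take $k=\lceil h^{-1/2}\rceil$ and use Lemma A.3. Uniformly in $m\ge k$,

$$\frac{ES_m^2}{mh}=\lambda^2\sigma_n^2(x)+\lambda'^2\sigma_n^2(x')+O(n^{-c}).\tag{4.2}$$

Finally, $\sigma_n^2\le\|f\|_\infty\|K\|_2^2$ and $\sigma_n^2\to\|K\|_2^2f$ in $L^1(\mathbb R)$. This identifies $\sigma$. ∎

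**Theorem 4.2.** *Assume (B), (C1), (K), and (M) with $a=0$. Then*

$$\limsup_{n\to\infty}\frac{\psi(n)}{\log n}\log_2R_n\le\frac\delta2\qquad a.s.\tag{4.3}$$

*Proof.* Apply Theorem 3.2(ii) with $v=\|f\|_\infty\|K\|_2^2h_n$ and $\delta<\gamma<\gamma'$. Then use Lemma A.4(a) and let $\gamma'\downarrow\delta$. ∎

For $a\ge\delta$ the upper bound becomes a limit.

**Theorem 4.3.** *Assume (B), (C1), (C2), (K), and (M) with $a\ge\delta$. Then*

$$\lim_{n\to\infty}R_n=\|K\|_2\|f\|_\infty^{1/2}\qquad a.s.\tag{4.4}$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, fix $0<\sigma_1<\sigma$ and $0<w<\delta$, and write $h=h_n$. By the $L^1$ convergence just noted, the set $\{\sigma_n>\sigma_1\}$ has Lebesgue measure bounded away from zero for large $n$. It therefore contains a set $\mathcal X$ of $M\asymp1/h$ points with mutual distances at least $3h$.

Take a $B$-partition. For $x\in\mathcal X$, let $Y_j(x)$ be the $j$th block sum of $g_{x,h}$ divided by $\sigma_n(x)\sqrt{mh}$. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$. With $Z$ standard normal, put

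$$t=\sqrt{2(w/B)\log n},\qquad\chi_j(x)=\chi(Y_j(x)-t),\qquad p_n=E\chi(Z-t)=n^{-w/B+o(1)}.$$

Let $x\ne x'$. Apply Lemma A.2 and (4.2) to the linear combinations of $Y_j(x)$ and $Y_j(x')$. Their joint characteristic function at $\lambda\in\mathbb R^2$ differs from $e^{-|\lambda|^2/2}$ by $O(n^{-c}(1+|\lambda|^3))$, where $c$ does not depend on $B$. Fourier inversion gives

$$E\chi_j(x)=p_n+O(n^{-c}),\qquad E\chi_j(x)\chi_j(x')=p_n^2+O(n^{-c}).$$

Choose $B>2w/c$. The relative errors in these two formulas are then bounded by a negative power of $n$.

Let $\zeta_j$ stand either for $\chi_j(x)$ or for $\chi_j(x)\chi_j(x')$, and let $P_j=E\zeta_1\cdots\zeta_j$. Since $0\le\zeta_j\le1$, (2.1) gives

$$|P_j-P_{j-1}E\zeta_j|\le\rho(q)(P_{j-1}E\zeta_j)^{1/2}.$$

Inductively $P_{j-1}E\zeta_j\ge n^{-2w+o(1)}$, so each step has relative error at most $n^{w-a+o(1)}$. As $w<a$, the variable $\Sigma=\sum_{x\in\mathcal X}\prod_j\chi_j(x)$ satisfies, for some $c'>0$,

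$$E\Sigma=Mp_n^B(1+O(n^{-c'})),\qquad E\Sigma^2\le E\Sigma+(Mp_n^B)^2(1+O(n^{-c'})).$$

Since $Mp_n^B=n^{\delta-w+o(1)}$, Chebyshev's inequality bounds $P(\Sigma=0)$ by a negative power of $n$.

If $\Sigma>0$, the block sums at some $x\in\mathcal X$ add up to at least $\sigma_1\sqrt{2wBmh\log n}$. Outside an event of probability $O(1/n)$, the gaps contribute $O(\sqrt{nh})$ at all points of $\mathcal X$. Since $Bm\sim n$, Lemma A.4(b) gives $\liminf R_n\ge\sigma_1\sqrt{w/\delta}$ a.s. Let $\sigma_1\uparrow\sigma$ and $w\uparrow\delta$. ∎

**Remark 1.** For $h_n\asymp n^{-1/5}$, any polynomial mixing rate gives the i.i.d. order. Under (C2), the rate $\rho(n)=O(n^{-1/10})$ gives the i.i.d. upper constant, and $\rho(n)=O(n^{-1/5})$ gives the limit (4.4). We do not decide whether (4.4) always holds for $\delta/2\le a<\delta$. The endpoint $\delta=1$ is not treated.

## 5. Optimality of the rates

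For $a\ge\delta/2$, independent samples attain (4.1), by Theorem 4.3. The next theorem covers the remaining rates.

**Theorem 5.1.** *Assume (B) and (K), and let $\psi$ be a rate with $0\le a<\delta/2$. There is a strictly stationary sequence with the following properties.*

*(i) $X_i$ is uniform on $[0,1]$, and its conditional density given the past is at most $3/2$. In particular, (C1) and (C2) hold.*

*(ii) $\rho(j)\le\min(1/4,e^{-\psi(j)})$ for all $j\ge1$.*

*(iii) Equality holds a.s. in (4.1) if $a>0$, and in (4.3) if $a=0$. This remains true when the supremum in (1.2) is restricted to $[0,1]$.*

The example has rare *bursts*, during which the density is slightly tilted on one small interval. Doubling the length of a burst multiplies the standardized deviation by $\sqrt2$. Lemma A.5 shows that this need only cost a factor of about $e^{-\psi(n)}$ in probability.

*Proof.* Let $\epsilon_k=2^{-k-k_0}$, $k\ge1$, with $k_0\ge3$ so large that $2(1+\epsilon_1)a<(1-\epsilon_1)\delta$. At stage $k$, write $\epsilon=\epsilon_k$, $n=n_k$ and $h=h_n$. The integer $n_k>n_{k-1}$ is chosen large enough for the estimates below. Asymptotic notation within a stage refers to $n\to\infty$ with $k$ fixed, and these estimates do not depend on the other stages.

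*Step 1: cells and parameters.* Starting at the left end of $[\epsilon/2,\epsilon)$, place $M=\lfloor\epsilon^2/(4h)\rfloor$ consecutive half-open intervals of length $2h/\epsilon$. Call them *active cells*. The nonempty remainders at the various stages, together with $[\epsilon_1,1)$, are *passive cells*. The cells partition $(0,1)$.

For a cell $Q=[\ell,\ell')$, define a probability measure $\mu_Q$ on $Q\cup\{*\}$ by

$$\mu_Q(dy)=\frac{dy}{1-\ell}\ \text{ on }Q,\qquad\mu_Q\{*\}=\frac{1-\ell'}{1-\ell}.$$

For an active cell with midpoint $x_Q$, let $G(*)=0$ and

$$G(y)=K\Big(\frac{y-x_Q}h\Big)-\frac\epsilon2\int K,\qquad y\in Q.$$

Put $\omega^2=\|K\|_2^2-\frac\epsilon2(\int K)^2$, so that $\omega^2\ge(1-\epsilon)\|K\|_2^2$. Then

$$\int_QG=0,\qquad\int_QG^2=\int_QK\Big(\frac{y-x_Q}h\Big)G(y)\,dy=h\omega^2.\tag{5.1}$$

Choose

$$\Psi=(1+\epsilon)\psi(n),\qquad w=\Gamma_\Psi^{-1}\big((1-\epsilon)\log(1/h)\big),\qquad b=32\epsilon^{-4},$$

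$$N_0=\lfloor w/b\rfloor,\qquad N=2N_0,\qquad m=\Big\lceil\frac n{N_0-1}\Big\rceil,\qquad\theta^2=\frac{2(1-2\epsilon)b}{mh\omega^2}.$$

We have $w\ge(1-\epsilon)\log(1/h)\ge2\Psi$, and $w=n^{o(1)}$ by (2.2) and (2.3). Hence $m\sim nb/w$, $Nm\le3n$ and $\theta\to0$. We may assume $\theta\|G\|_\infty\le1/2$.

*Step 2: a sequence for each cell.* Fix an active cell $Q$ and a sign $s=\pm1$. Define a law $\nu_s$ for $m$ letters $u_1,\dots,u_m$ by drawing $u_i$, given its predecessors, from $(1+\theta\xi_iG)\mu_Q$. Here $\xi_i=s$ if

$$\Big|\sum_{t\le j}\log(1+\theta sG(u_t))\Big|\le b-1\quad\text{for all }j<i,$$

and $\xi_i=0$ otherwise. This stopping rule ensures that $e^{-b}\le d\nu_s/d\mu_Q^m\le e^b$.

Let $\tau=\theta^2\int G^2d\mu_Q$. Then $m\tau\le2(1-\epsilon)b$. Before stopping, the displayed sum is a random walk whose steps have mean $(1/2+o(1))\tau$ and variance at most $(1+o(1))\tau$. Its total drift lies in $[0,(1-\epsilon/2)b]$, and its total variance is at most $2b$. Kolmogorov's inequality gives

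$$\nu_s(\xi_i=0\text{ for some }i)\le\frac{2b}{(\epsilon b/2-1)^2}\le\epsilon^2.\tag{5.2}$$

Choose probabilities $p_++p_-=1$ such that $\sum_sp_sE_{\nu_s}\sum_i\xi_i=0$. Let $U^Q=(U_i^Q)_{i\in\mathbb Z}$ be the sequence of Lemma A.5 built from these data. Let $\xi_i^Q$ be the value of $\xi$ at site $i$, with $\xi_i^Q=0$ on neutral words. The choice of $p_\pm$ gives $E\xi_i^Q=0$.

By Lemma A.5(a), for large $n$ all the coefficients $\rho_{U^Q}(j)$ are at most $\min(1/4,e^{-\psi(n\log^2n)})$. For $j>n\log^2n$, part (b) bounds them by $8\cdot2^{-j/(3n)}\le e^{-\psi(j)}$. Thus $U^Q$ satisfies (ii).

For a passive cell, let $U^Q$ be i.i.d. with law $\mu_Q$, and let $\xi_i^Q=0$.

*Step 3: the observations.* Take all the sequences $U^Q$ independent, and define

$$X_i=\min\{U_i^Q:\ U_i^Q\ne*\}.$$

The set is nonempty because of the cell $[\epsilon_1,1)$, and it is finite a.s. by the Borel–Cantelli lemma. The sequence $(X_i)$ is stationary.

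The Csáki–Fischer theorem ([3]; see [2, Section 5]) states that, if the $\sigma$-fields $\mathcal A_Q\vee\mathcal B_Q$ are independent, then the maximal correlation of $\bigvee_Q\mathcal A_Q$ and $\bigvee_Q\mathcal B_Q$ is the supremum of those of the pairs $\mathcal A_Q,\mathcal B_Q$. This proves (ii).

Let $\mathscr G_i$ be generated by the types and positions of all words in all cells, and by all letters up to time $i$. Given $\mathscr G_{i-1}$, the variables $U_i^Q$ are independent, with laws $(1+\theta\xi_i^QG)\mu_Q$. By (5.1), the conditional probability of $*$ remains $\mu_Q\{*\}$. These probabilities telescope, so all cells to the left of $Q=[\ell,\ell')$ show $*$ with conditional probability $1-\ell$. Hence

$$X_i\text{ has conditional density }1+\theta\xi_i^QG\text{ on }Q,\text{ given }\mathscr G_{i-1}.\tag{5.3}$$

Since $E\xi_i^Q=0$, this proves (i).

*Step 4: the deviation.* By (2.2),

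$$\Psi+\Gamma_\Psi(bN_0/2)\le\Gamma_\Psi(w)=(1-\epsilon)\log(1/h).$$

By Lemma A.5(c), each active cell of stage $k$ has a single burst covering the sites $1,\dots,n$ with probability at least $c\Psi^{-2}h^{1-\epsilon}$. There are $M\asymp1/h$ independent cells, so one of them has such a burst with probability at least $1-\epsilon$.

Condition on all word types and positions, and take the leftmost such cell $Q$. By (5.2) and Markov's inequality,

$$\Big|\sum_{i\le n}\xi_i^Q\Big|\ge(1-\epsilon)n$$

with conditional probability at least $1-\epsilon$. By (5.1) and (5.3),

$$S_n(g_{x_Q,h})=\theta h\omega^2\sum_{i\le n}\xi_i^Q+\mathcal M_n,$$

where $\mathcal M_n$ is a martingale sum with variance at most $Cnh$. Thus $|\mathcal M_n|\le C\sqrt{nh/\epsilon}$ with conditional probability at least $1-\epsilon$. Moreover,

$$n\theta h\omega^2\sim\omega\sqrt{2(1-2\epsilon)wnh}.$$

Using (2.2), we conclude that with probability at least $1-3\epsilon_k$,

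$$R_{n_k}\ge(1-5\epsilon_k)\|K\|_2\sqrt{\Lambda(r_k)},\qquad r_k=\frac{(1+\epsilon_k)\psi(n_k)}{(1-\epsilon_k)\log(1/h_{n_k})}.$$

By the Borel–Cantelli lemma this holds a.s. for all large $k$. If $a>0$, then $r_k\to a/\delta$, and $\sigma=\|K\|_2$ by Theorem 4.1. If $a=0$, then (2.3) gives $\log_2\Lambda(r_k)\sim\delta\log n_k/\psi(n_k)$. Together with Theorems 4.1 and 4.2, this proves (iii). ∎

**Remark 2.** Fix a kernel, bandwidths and a rate satisfying our assumptions, and consider all sequences that obey (M), (C1) and (C2). The bound $R_n=O(1)$ a.s. holds throughout this class if and only if $a>0$. The bound $\limsup R_n\le\|K\|_2\|f\|_\infty^{1/2}$ holds throughout it if and only if $a\ge\delta/2$.

**Remark 3.** We compare with Zhao and Lin [19]. Their condition $\sum_i\rho(2^i)<\infty$ implies $\rho(n)=O(1/\log n)$. Theorem 4.2 therefore gives

$$\limsup_{n\to\infty}\frac{\log\log n}{\log n}\log_2R_n\le\frac\delta2\qquad a.s.\tag{5.4}$$

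Now apply Theorem 5.1 with $h_n=n^{-\delta}$, a Lipschitz kernel, and $\psi(t)=\log\log t+2\log\log\log t$ for large $t$. The resulting sequence satisfies every hypothesis of their Theorems 5.1 and 5.2, yet equality holds in (5.4). So $R_n$ exceeds every power of $\log n$ infinitely often, and (5.4) is the sharp replacement for their statement. The difficulty in their proof is that the conditional mean terms are discarded by almost sure estimates at a single grid point, whereas the union bound needs these estimates at polynomially many points.

## Appendix

The first lemma is the moment inequality of Shao [16, Theorem 1.1], specialized to $\mathcal G(v)$.

**Lemma A.1.** *Suppose $\rho(n)\to0$ and $p\ge2$. There is $C_p$, depending only on $p$ and $\rho(\cdot)$, such that for $g\in\mathcal G(v)$ and $k\ge1$,*

$$E|S_k|^p\le C_p(kv)^{p/2}\exp\Big(C_p\sum_{0\le i\le\log_2k}\rho(2^i)\Big)+C_p\,kv\exp\Big(C_p\sum_{0\le i\le\log_2k}\rho^{2/p}(2^i)\Big).$$

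For $k\le n$, both exponentials are $n^{o(1)}$. Hence

$$E|S_k|^p\le n^{o(1)}\big((kv)^{p/2}+kv\big).\tag{A.1}$$

Put $V_n=C\exp(C\sum_{0\le i\le\log_2n}\rho(2^i))$, with $C\ge1$ large enough. For each fixed $c>0$ and large $n$,

$$\|S_k\|_3\le V_n\sqrt{kv}\qquad\text{if }k\le n\text{ and }kv\ge n^c.\tag{A.2}$$

Under (M),

$$V_n=O(1)\ \text{ if }a>0,\qquad\log V_n=o(\log n/\psi(n))\ \text{ if }a=0.\tag{A.3}$$

To check the second assertion, put $r=\log n/\psi(n)\to\infty$ and fix a large $i_1$. For $i_1\le i\le\log_2n$ we have $\psi(2^i)\ge i\log2/r$. Therefore

$$\sum_{i_1\le i\le\log_2n}e^{-\psi(2^i)}\le e^{-\psi(2^{i_1})/2}\sum_{i\ge1}2^{-i/(2r)}\le3r\,e^{-\psi(2^{i_1})/2},$$

and we let $i_1\to\infty$.

**Lemma A.2.** *Assume (M), and let $0<\epsilon\le1/10$. There is $c>0$ such that the following holds for large $n$. Suppose that $Eg(X_1)=0$ and $\|S_k\|_3\le s\sqrt k$ for $n^{1-2\epsilon}\le k\le n$. Let $n^{1-\epsilon}/2\le m\le n$ and $W=S_m/(s\sqrt m)$. Then, for $\lambda\in\mathbb R$ and $t\ge0$,*

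$$\big|Ee^{i\lambda W}-e^{-\lambda^2EW^2/2}\big|\le e^{-c\psi(n)}(|\lambda|+|\lambda|^3),$$

$$P(|W|>t\|W\|_2+1)\le2e^{-t^2/2}+Ce^{-c\psi(n)}.$$

*Proof.* Let $J=\lceil e^{c_1\psi(n)}\rceil$, where $0<c_1\le1/4$ is so small that $J^5\le n^\epsilon$. Let $q=\lfloor m/J^4\rfloor$. Then $q\ge n^{1-2\epsilon}$ and $\rho(q)\le CJ^{-2}$.

Cut $\{1,\dots,m\}$ into $J$ blocks of nearly equal length, separated by gaps of length $q$. The block lengths lie in $[q,m/J]$. The block sums divided by $s\sqrt m$, denoted $Y_j$, satisfy

$$\|Y_j\|_3\le J^{-1/2},\qquad\Big\|W-\sum_jY_j\Big\|_2\le J^{-1}.$$

By (2.1), $|EW^2-\sum_jEY_j^2|\le C/J$. Applying (2.1) successively to $\prod_{l<j}e^{i\lambda Y_l}$ and $e^{i\lambda Y_j}-1$ gives

$$\Big|Ee^{i\lambda\sum_jY_j}-\prod_jEe^{i\lambda Y_j}\Big|\le\rho(q)|\lambda|\sqrt J.$$

By Taylor's formula, replacing each factor $Ee^{i\lambda Y_j}$ by $e^{-\lambda^2EY_j^2/2}$ costs $C|\lambda|^3J^{-1/2}$ in total. This proves the first assertion with $c=c_1/3$.

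Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $Z\sim N(0,EW^2)$. By Fourier inversion, for every $y$,

$$|E\chi(W-y)-E\chi(Z-y)|\le\frac{e^{-c\psi(n)}}{2\pi}\int|\widehat{\chi'}(\lambda)|(1+\lambda^2)\,d\lambda .$$

Take $y=t\|W\|_2$, and repeat for $-W$. ∎

**Lemma A.3.** *Assume (M) with $a>0$. There is $c>0$ such that, for $g\in\mathcal G(v)$ and $k,l\ge1$,*

$$|ES_k^2/k-ES_l^2/l|\le Cv\min(k,l)^{-c}.$$

*Proof.* Lemma A.1 gives $ES_k^2\le Ckv$. Separate the first $\lceil\sqrt{k+l}\rceil$ terms of $S_{k+l}-S_k$, or all of them if there are fewer, and apply (2.1) to the rest. With $c=\min(1/4,a/2)$, this yields

$$|ES_{k+l}^2-ES_k^2-ES_l^2|\le Cv(k+l)^{1-c}.$$

For $j\ge2$ we have $\lfloor j/2\rfloor^{1-c}+\lceil j/2\rceil^{1-c}\ge(3/2)^cj^{1-c}$. Induction by halving $j$ therefore gives

$$|ES_{jk}^2-jES_k^2|\le C'vk^{1-c}(j-j^{1-c}).$$

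Now compare both $ES_k^2/k$ and $ES_l^2/l$ with $ES_{kl}^2/(kl)$. ∎

**Lemma A.4.** *Assume (M), (B), (C1) and (K). Put $D_n=nh_n\Delta_n$, and let $t_n>0$.*

*(a) If $\sup_xP(|S_n(g_{x,h_n})|>t_n)=O(n^{-\gamma})$ for some $\gamma>\delta$, then $D_n\le t_n+o(\sqrt{nh_n})$ a.s.*

*(b) If $P(D_n<t_n)=O(n^{-\gamma})$ for some $\gamma>0$, then $D_n\ge t_n-o(\sqrt{nh_n})$ a.s.*

*Proof.* Let $N$ run through the powers of two. Fix a small $\eta>0$ and $0<\epsilon<\min(\eta,1-\delta)/2$. Almost surely, for all large $N$, all integer intervals $I\subset[1,2N]$ and all real intervals $A$,

$$\Big|\sum_{i\in I}\big(\mathbf 1\{X_i\in A\}-P(X_1\in A)\big)\Big|\le N^\epsilon\Big(1+\sqrt{|I|P(X_1\in A)}\Big).\tag{A.4}$$

Indeed, there are $O(N^4)$ pairs $(I,A)$ in which the endpoints of $A$ are quantiles of orders $j/N$. For these, (A.4) with $\epsilon/2$ follows from (A.1) with large $p$ and the Borel–Cantelli lemma. Any other $A$ lies between two such intervals whose probabilities differ by at most $2/N$.

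Divide the integers in $[N,2N)$ into at most $N^{2\eta+o(1)}$ classes, within each of which

$$|n-n'|\le N^{1-\eta},\qquad|h_n/h_{n'}-1|\le N^{-\eta}.$$

Fix a representative $n'$ of a class, and write $h=h_{n'}$ and $P_z=P(|X_1-z|\le h)$. By (K),

$$K\Big(\frac{y-z}h\Big)=\int\mathbf 1\{y\ge z+uh\}\,dK(u)=-\int\mathbf 1\{z-h\le y<z+uh\}\,dK(u).$$

The second representation and (A.4) give

$$\Big|\sum_{i\in I}g_{z,h}(X_i)\Big|\le CN^\epsilon\big(1+\sqrt{|I|P_z}\big).\tag{A.5}$$

Let $n$ belong to the class and $|x-z|\le hN^{-\eta}$. Use the first representation and (A.4) to change $(x,h_n)$ to $(z,h)$, and (A.5) to change $n$ to $n'$. Uniformly,

$$|S_n(g_{x,h_n})-S_{n'}(g_{z,h})|\le CN^\epsilon\big(1+\sqrt{N^{1-\eta}h}\big)=o(\sqrt{Nh}).\tag{A.6}$$

In particular, $D_n-D_{n'}=o(\sqrt{Nh})$. For (b), choose $n'$ to maximize $t_n$ in its class, take $2\eta<\gamma$, and apply the Borel–Cantelli lemma to the representatives.

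For (a), choose $n'$ to minimize $t_n$. By (A.6), it suffices to consider $z$ in the grid $hN^{-\eta}\mathbb Z$. If $P_z\le hN^{-\eta}$, then (A.5) gives $S_{n'}(g_{z,h})=o(\sqrt{Nh})$. Since $\sum_zP_z\le3N^\eta$, at most $3N^{2\eta}/h$ grid points remain. The probability that $|S_{n'}(g_{z,h})|>t_{n'}$ for some class and some remaining point is at most $N^{4\eta+\delta-\gamma+o(1)}$. This is summable when $4\eta<\gamma-\delta$. ∎

The last lemma needs some notation. Let $\mu$ be a probability measure, let $m,N\ge1$ be integers, and let $b,\Psi\ge2$. Let $\nu_\pm$ be laws of $m$ letters such that

$$e^{-b}\le d\nu_\pm/d\mu^m\le e^b,$$

and let $p_\pm\ge0$ satisfy $p_++p_-=1$. Write $\Gamma=\Gamma_\Psi$ and

$$q_L=L^{-2}\exp\{-\Psi-\Gamma(bL/2)\},\qquad1\le L\le N.$$

Since $\log(1+w)\le j\log2+2^{-j}w$ for every $j$, we have $\Gamma(w)\ge\log(1+w)$. Also $w\Gamma'(w)\le2\Psi$. These two facts give

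$$\sum_LLq_L\le e^{-\Psi},\qquad q_L\ge cq_l\ \text{ for }l\le L\le l(1+1/\Psi).\tag{A.7}$$

Define a random *word* as follows. With probability $p_sq_L/m$ it is a *burst* of type $(s,L)$, made of $L$ independent segments with law $\nu_s$. With the remaining probability $p_0\ge1-e^{-\Psi}/m$ it is *neutral*, and consists of one letter with law $\mu$. The mean word length $\bar\ell$ lies in $[1,2]$.

Let $(U_i)_{i\in\mathbb Z}$ be the stationary concatenation of i.i.d. words. Thus a word of a given type starts at a given site with probability equal to the probability of that type divided by $\bar\ell$. Conditionally on this event, the words on its two sides are i.i.d.

**Lemma A.5.** *With absolute constants $C,c$, the following hold.*

*(a) $\rho_U(1)\le C\Psi e^{3b-\Psi}$.*

*(b) $\rho_U(j)\le8\cdot2^{-j/(Nm)}$ for $j\ge1$.*

*(c) If $2N_0\le N$ and $n\le(N_0-1)m$, then one burst covers the sites $1,\dots,n$ with probability at least $c\Psi^{-2}\exp\{-\Psi-\Gamma(bN_0/2)\}$.*

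*Proof.* (a) Let $\mathcal B$ be the event that sites $0$ and $1$ belong to the same word. Let $F\ge0$ be a function of $(U_i)_{i\le0}$, and $H\ge0$ a function of $(U_i)_{i\ge1}$. We first bound $E[FH;\mathcal B]$.

*Step 1.* On $\mathcal B$, site $0$ lies in a burst, of sign $s$ say. Suppose it is the $u$th letter of a segment that is the $l$th from the left and the $r$th from the right. This configuration requires $l+r-1\le N$ and has probability $p_sq_{l+r-1}/(m\bar\ell)$.

Let $P^-$ and $P^+$ be the laws of left-infinite and right-infinite strings of i.i.d. words. Put

$$F_{s,u,l}=\int F\,d(P^-\otimes\nu_s^{l-1}\otimes\mu^u),\qquad H_{s,u,r}=\int H\,d(\mu^{m-u}\otimes\nu_s^{r-1}\otimes P^+).$$

Replacing the law of the segment containing $0$ by $\mu^m$ changes nonnegative expectations by a factor between $e^{-b}$ and $e^b$. Hence

$$E[FH;\mathcal B]\le e^b\sum_{s,u}\frac{p_s}m\sum_{l+r-1\le N}q_{l+r-1}F_{s,u,l}H_{s,u,r}.\tag{A.8}$$

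The same comparison and Jensen's inequality give

$$EF^2\ge\frac{e^{-b}}2\sum_{s,u}\frac{p_s}m\sum_{l\le N}\Big(\sum_{L=l}^Nq_L\Big)F_{s,u,l}^2.$$

For small $l$ we need a second estimate. Suppose $bl\le2\Psi$, so that $l\le\Psi$. The $(l-1)m+u$ sites ending at $0$ are all neutral words with probability at least

$$p_0^{lm}/\bar\ell\ge(1-\Psi e^{-\Psi})/2\ge1/4.$$

Since $\nu_s^{l-1}\le e^{bl}\mu^{(l-1)m}$, it follows that $F_{s,u,l}^2\le4e^{bl}EF^2$. There are at most $\Psi$ such values of $l$. Therefore, with

$$W_l=\sum_{L=l}^Nq_L+\Psi^{-1}e^{-bl}\mathbf 1\{bl\le2\Psi\},$$

we obtain

$$\sum_{s,u}\frac{p_s}m\sum_{l\le N}W_lF_{s,u,l}^2\le3e^bEF^2.\tag{A.9}$$

The same inequality holds for $H$.

*Step 2.* Let $L=l+r-1\le N$ and $k=\min(l,r)$. We claim that

$$W_l\ge\frac{ck}{\Psi l^2}e^{-\Gamma(bl)},\tag{A.10}$$

and likewise for $r$. If $bl\le2\Psi$, then $\Gamma(bl)=bl$, and the second term of $W_l$ suffices. Otherwise $q_l=l^{-2}e^{-\Gamma(bl)}$ by (2.2). The interval $[l,l+k/\Psi]$ contains at least $k/\Psi$ integers, none exceeding $l+k-1\le N$. So (A.10) follows from (A.7).

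By concavity and the Lipschitz property,

$$\tfrac12\big(\Gamma(bl)+\Gamma(br)\big)\le\Gamma(bL/2)+b/2.$$

Consequently

$$\frac{q_L}{\sqrt{W_lW_r}}\le C\Psi e^{b/2-\Psi}\frac{\max(l,r)}{L^2}\le\frac{C\Psi e^{b/2-\Psi}}{l+r-1}.$$

In (A.8), apply Hilbert's inequality $\sum_{l,r\ge1}x_ly_r/(l+r-1)\le\pi\|x\|_2\|y\|_2$, and then the Cauchy–Schwarz inequality in $(s,u)$. By (A.9),

$$E[FH;\mathcal B]\le\kappa\|F\|_2\|H\|_2,\qquad\kappa=C\Psi e^{3b-\Psi}.\tag{A.11}$$

*Step 3.* Now let $F,H$ be centred, with unit norms. They are conditionally independent given $\mathcal B^c$, and $P(\mathcal B^c)=1/\bar\ell\ge1/2$. Thus

$$EFH=E[FH;\mathcal B]+\frac{E[F;\mathcal B]\,E[H;\mathcal B]}{P(\mathcal B^c)}.$$

By (A.11), both $|E[FH;\mathcal B]|$ and $|E[F;\mathcal B]|$ are at most $\kappa$. Since $|E[H;\mathcal B]|\le1$, we get $|EFH|\le3\kappa$. This proves (a).

(b) Put $D=Nm$. Let $\tau_t\in\{0,\dots,D-1\}$ be the number of sites after $t$ in the word containing $t$. This is a stationary Markov chain. Started from $0$, it is nonzero at any given time with probability at most $\sum_LLq_L\le1/4$, by a union bound over the type and starting site of a burst. From any state it reaches $0$ within $D$ steps. Hence $P(\tau_D=0\mid\tau_0)\ge3/4$, and the law of $\tau_{kD}$ given $\tau_0$ is within $4^{-k}$ of the stationary law in total variation.

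The letters from time $(k+1)D$ onwards are determined by $\tau_{kD}$ and the later words. Their $\phi$-mixing coefficient with respect to $(U_i)_{i\le0}$ is therefore at most $4^{-k}$. The inequality $\rho\le2\sqrt\phi$ [2, (1.13)] gives $\rho_U((k+1)D)\le2^{1-k}$, and (b) follows.

(c) A burst with $L\ge N_0$ segments has $Lm-n+1\ge(L-N_0+1)m$ positions in which it covers $1,\dots,n$. By (A.7), the required probability is at least

$$\frac12\sum_{N_0\le L\le N_0(1+1/\Psi)}(L-N_0+1)q_L\ge c\,(N_0/\Psi)^2q_{N_0},$$

which is the stated bound. ∎

## References

[1] Bradley, R. C. (1987). The central limit question under ρ-mixing. Rocky Mountain J. Math. 17, 95–114.

[2] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surveys 2, 107–144.

[3] Csáki, P., and Fischer, J. (1963). On the general notion of maximal correlation. Magyar Tud. Akad. Mat. Kutató Int. Közl. 8, 27–51.

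[4] Dedecker, J., Gouëzel, S., and Merlevède, F. (2016). Large and moderate deviations for bounded functions of slowly mixing Markov chains. arXiv:1607.06224.

[5] Einmahl, U., and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. Ann. Statist. 33, 1380–1403.

[6] Giné, E., and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. Ann. Inst. H. Poincaré Probab. Statist. 38, 907–921.

[7] Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. Econometric Theory 24, 726–748.

[8] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. Studia Math. 52, 159–186.

[9] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. Theory Probab. Appl. 20, 135–141.

[10] Kolmogorov, A. N., and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204–208.

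[11] Liebscher, E. (1996). Strong convergence of sums of α-mixing random variables with applications to density estimation. Stochastic Process. Appl. 65, 69–80.

[12] Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. Ann. Statist. 26, 2014–2048.

[13] Parzen, E. (1962). On estimation of a probability density function and mode. Ann. Math. Statist. 33, 1065–1076.

[14] Peligrad, M. (1992). Properties of uniform consistency of the kernel estimators of density and of regression functions under dependence assumptions. Stochastics Stochastics Rep. 40, 147–168.

[15] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. Ann. Math. Statist. 27, 832–837.

[16] Shao, Q. M. (1995). Maximal inequalities for partial sums of ρ-mixing sequences. Ann. Probab. 23, 948–965.

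[17] Stute, W. (1982). A law of the logarithm for kernel density estimators. Ann. Probab. 10, 414–422.

[18] Yu, B. (1993). Density estimation in the $L^\infty$ norm for dependent data with applications to the Gibbs sampler. Ann. Statist. 21, 711–735.

[19] Zhao, Y., and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882.
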